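# The Weakest Cut Relaxation for $K_t$-Minor-Free Graphs Has Undecidable Membership When $t\ge 6$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaparis, Letchford and Mourtos associate with a family $F$ of cut inequalities the class of *$F$-friendly* graphs, on which $F$ gives an exact relaxation of the max-cut problem. We go in the opposite direction. Among families closed under permutation, switching, zero-lifting and collapsing, there is a weakest one that makes a given class friendly. For $K_t$-minor-free graphs it amounts to the trivial bounds when $t=3$, and to the triangle inequalities when $t\in\{4,5\}$. We prove that, for each fixed $t\ge6$, no algorithm decides whether a given rational point satisfies it, the dimension being part of the input. The relaxation can nevertheless be approximated to any precision. We also show that no family with these closure properties has exactly the $K_6$-minor-free graphs as its friendly graphs.

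**Keywords.** Max-cut, polytope, graph minor, undecidability.

**AMS subject classification.** 90C27, 90C57, 05C83, 03D35.

## 1 Introduction

The *max-cut problem* asks for a cut of largest weight in an edge-weighted graph $G$. It is a linear program over the *cut polytope* $\mathrm{CUT}(G)$, whose vertices are the incidence vectors of cuts. One can relax this polytope by choosing a family $F$ of valid inequalities for complete graphs and projecting onto the edges of $G$.

Kaparis, Letchford and Mourtos [10] call $G$ *$F$-friendly* if this relaxation is exact. They prove that, under four closure conditions on $F$, the friendly graphs form a minor-closed class. Their first two examples are the trivial bounds, which give the $K_3$-minor-free graphs, and the triangle inequalities, which give the $K_5$-minor-free graphs.

These examples suggest a reverse question, which appears to be new. Given a class of graphs, which inequalities are needed to make it friendly? In particular, what replaces the triangle inequalities when $K_6$, or a larger clique, is excluded?

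We show that every class $\mathcal G$ has a weakest family satisfying the four conditions. Our main result is that separation for this family is undecidable whenever $\mathcal G$ contains all apex graphs and excludes some minor. This covers $K_t$-minor-free graphs for every $t\ge6$. It does not follow from the $\mathcal{NP}$-hardness of max-cut on these classes [2]: for the class of all graphs, the weakest relaxation is the cut polytope itself, and separation is decidable.

Section 2 collects the results that we use. Section 3 constructs the weakest family, examines $K_6$, and shows how to approximate the relaxation for a proper minor-closed class. Section 4 proves undecidability, and Section 5 lists open questions.

### 1.1 Notation and terminology

We write $[n]=\{1,\dots,n\}$ and $\mathrm{CUT}_n=\mathrm{CUT}(K_n)$, always with $n\ge3$. Smaller graphs are padded with isolated nodes. For $x\in\mathbb R^{\binom n2}$ we put $x_{ii}=0$.

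A graph is *apex* if deleting at most one node makes it planar. A node is *dominating* if it is adjacent to all others. The graph $A_h$ is the $h\times h$ grid plus a dominating node; its treewidth is at least $h$.

In a tree decomposition, an *adhesion set* is the intersection of two adjacent bags. The *torso* at a bag $B$ is $G[B]$ with its adhesion sets made into cliques. Each tree edge at $B$ determines a *branch*, consisting of the nodes outside $B$ that lie in bags beyond that edge.

## 2 Literature Review

### 2.1 Cut polytopes and friendly graphs

For a family $F$ of valid inequalities, let $P_n(F)$ be the set of points satisfying its members on $n$ nodes. A graph $G$ on $n$ nodes is $F$-friendly if $P_n(F)$ projects onto $\mathrm{CUT}(G)$.

We call $F$ *admissible* if it meets the conditions of [10, Theorem 1]. That is, $F$ is closed under node permutations, switching and zero-lifting, and it implies every inequality obtained from a member by *collapsing* (identifying two nodes).

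The triangle inequalities are admissible, and their friendly graphs are those with no $K_5$ minor [3, 4, 10]. Cut polytopes of $K_{3,3}$-minor-free graphs are described in [5], and further classes are treated in [10].

Write $\sigma_i\sigma_j=1-2x_{ij}$, with $\sigma\in\{\pm1\}^n$. Up to permutation and switching, the only facet of $\mathrm{CUT}_6$ involving all six nodes is given by
$$(\sigma_1+\dots+\sigma_5+2\sigma_6)^2\ge1; \tag{1}$$
see [7, Section 30.6].

### 2.2 Graph minors

We need four structural results. For walls, subwalls and bricks we follow [11].

1. Grohe [9, Theorem 4.2] showed that for each $t$ there are $\lambda,\mu$ with the following property. Every $K_t$-minor-free graph has a tree decomposition with adhesion sets of size at most $\lambda+\mu+1$. From each torso one can delete at most $\mu$ nodes, so that every minor of the remainder with a dominating node has treewidth at most $\lambda$.

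2. A graph whose treewidth exceeds a computable function of $r$ contains an $r$-wall [17].

3. The flat wall theorem [11, Theorems 1.7 and 6.2] states that, given $t\ge5$ and $r\ge3\lceil\sqrt t\rceil$, one can compute $r'$ as follows. Every $r'$-wall in a $K_t$-minor-free graph $G$ has an $r$-subwall $W$ that is flat in $G-A$, for some set $A$ disjoint from $W$. Each node of $A$ is joined to each brick of $W$ by a path with no inner node in $W$.

4. Fix a proper minor-closed class. Given $a$, one can compute $d$ such that every graph $G$ in the class has a random node set $X$, containing each node with probability at most $1/a$, for which $G-X$ has treedepth at most $d$. This combines the deletion to treewidth $O(a)$ in [6] with [8, Theorem 28].

Suppose $G$ has no $A_h$ minor, and apply result 3 with $t=h^2+1$ and $r$ a large multiple of $h$. Then $A$ is empty. Otherwise we could contract $W$ onto an $h\times h$ grid with a brick in each branch set, and obtain $A_h$.

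We use flatness only through the following consequence of [11, Theorem 1.4]. If an $r$-wall $W$ with $r\ge10$ is flat in $G$, there are node sets $X\subseteq B$ such that:

- $B$ contains $W$, the set $X$ lies on the outer cycle of $W$, and $|X|\ge8$;
- all neighbours of $B\setminus X$ lie in $B$;
- $G[B]$ has a drawing in a disc, with $X$ on the boundary, whose crossings all lie inside *cells*. These are closed subdiscs with disjoint interiors, and the boundary of each meets the drawing only in at most three nodes.

### 2.3 Linear systems over groups

Consider a linear system over $\mathbb F_2$. A *group solution* consists of a group, a central element $J$ with $J^2=1$, and an element of square $1$ for each variable. The variables of an equation with right-hand side $\beta$ must commute and have product $J^\beta$.

Slofstra [19, Theorem 2.2 and Corollary 3.3] proved that it is undecidable whether $J=1$ in all group solutions of a given system. We also borrow his wagon wheels and his use of planar pictures. Our construction starts from a parity system of Tseitin [20] on a grid, and uses Arkhipov's observation that planar systems of this kind force $J=1$ [1]. Replacing a variable by a sum of new variables is a standard device in proof complexity.

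The closest related work concerns homomorphism counts. Equality of counts from all planar graphs is undecidable [12]. Counts from $K_t$-minor-free graphs do not determine a graph [15], a result obtained earlier for vortex-free classes [14]. Our certificates resemble Roberson's oddomorphisms [16], and Lemma 5 is an analogue of Neuen's treewidth bound [13]. Those papers do not treat cut polytopes, where planar graphs need only the triangle inequalities. Undecidability also occurs for marginals of translation-invariant distributions [21].

## 3 Weakest Families

### 3.1 Definition

A *labelling* of $G$ is any map $\phi:V(G)\to[n]$. It pulls a point $x\in\mathbb R^{\binom n2}$ back to $x^\phi\in\mathbb R^{E(G)}$, where $x^\phi_{uv}=x_{\phi(u)\phi(v)}$.

**Definition 1** *For a class $\mathcal G$, let $Q_n(\mathcal G)$ be the set of points $x$ such that $x^\phi\in\mathrm{CUT}(G)$ for all $G\in\mathcal G$ and all $\phi:V(G)\to[n]$. Let $F(\mathcal G)$ consist of the corresponding inequalities $\alpha^Tx^\phi\le\gamma$, where $\alpha^Ty\le\gamma$ is valid for $\mathrm{CUT}(G)$.*

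Thus $P_n(F(\mathcal G))=Q_n(\mathcal G)$. This is the weakest relaxation, in the following sense.

**Proposition 1** *The family $F(\mathcal G)$ is admissible. An admissible family $F$ makes every graph in $\mathcal G$ friendly if and only if $P_n(F)\subseteq Q_n(\mathcal G)$ for all $n$.*

**Proof.** Cuts pull back to cuts, so the members of $F(\mathcal G)$ are valid. Permuting, zero-lifting or collapsing a member amounts to composing $\phi$ with another map. Switching it on $S$ amounts to switching the original inequality on $\phi^{-1}(S)$. Hence $F(\mathcal G)$ is admissible.

The stated inclusions imply friendliness, by taking $\phi$ bijective. Conversely, let $x\in P_n(F)$. Regarded as a vector on all pairs of nodes of $G$, the point $x^\phi$ arises from $x$ by duplicating, deleting and permuting nodes. These operations preserve feasibility for $F$, by closure under collapsing, zero-lifting and permutation respectively. So $x^\phi\in\mathrm{CUT}(G)$ if $G$ is friendly. □

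**Example 1** *For forests, $Q_n$ is the unit cube. If $\mathcal G$ contains $K_3$ and its members have no $K_5$ minor, then $Q_n(\mathcal G)$ is defined by the triangle inequalities.*

### 3.2 The case of $K_6$

**Theorem 1** *If $F$ is admissible and all $K_6$-minor-free graphs are $F$-friendly, then so is $K_6$.*

**Proof.** By Proposition 1, it suffices to show that $Q_6=\mathrm{CUT}_6$ for this class. The class contains $K_5$, so only (1) needs attention.

Take a clique on nodes $1,\dots,5$. For each $i$, add a node $i'$ adjacent to the four clique nodes other than $i$. This graph has treewidth four, and hence no $K_6$ minor. Put $S=\sigma_1+\dots+\sigma_5$. Since $S$ is odd, $\sum_i|S-\sigma_i|=4|S|$. Therefore
$$S^2+3+\sum_{i=1}^5\sigma_{i'}(S-\sigma_i)\ \ge\ (|S|-1)(|S|-3)\ \ge\ 0.$$
This is a valid inequality for the cut polytope of the graph. Labelling each $i$ by $i$ and each $i'$ by $6$ gives $S^2+4\sigma_6S+3\ge0$, which is (1). □

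### 3.3 Approximating the weakest relaxation

Let $o$ denote the vector with all entries $1/2$.

**Theorem 2** *Fix a proper minor-closed class $\mathcal G$ containing $K_2$. Given $n$ and a rational $\varepsilon>0$, one can compute a rational polytope $P$ with*
$$Q_n(\mathcal G)\subseteq P\subseteq o+(1+\varepsilon)\big(Q_n(\mathcal G)-o\big).$$

**Proof.** The graphs $G\in\mathcal G$ are $\Delta$-degenerate for some fixed $\Delta$. Take a proper $(\Delta+1)$-colouring and an orientation with out-degrees at most $\Delta$.

Fix a colour and an index $j\le\Delta$. Each node of that colour with a $j$th out-neighbour disagrees with that neighbour with a prescribed probability. All other nodes choose their side independently and uniformly. Every unprescribed edge is then cut with probability $1/2$. Averaging over colours and indices shows that $\mathrm{CUT}(G)$ contains the $\ell_\infty$-ball about $o$ of radius $\eta=1/(2\Delta(\Delta+1))$.

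Choose $a\ge2/(\varepsilon\eta)$, and take $d\ge2$ from result 4 of Subsection 2.2. Let $P=Q_n(\mathcal G_d)$, where $\mathcal G_d$ consists of the members of $\mathcal G$ of treedepth at most $d$.

Suppose two sibling subtrees of an elimination forest are isomorphic, respecting labels, edges and adjacency to ancestors. Deleting one does not affect whether $x^\phi\in\mathrm{CUT}(G)$, since a random cut can be copied from the other. The same applies to whole trees of the forest. After all such deletions, the size of $G$ is bounded by a computable function of $n$ and $d$. Membership in $\mathcal G$ is decidable [18], so $P$ is a computable polytope.

Now let $x\in P$ and $G\in\mathcal G$. We may assume that $\phi$ gives adjacent nodes distinct labels, by contracting the other edges. Sample $X$, take a random cut of $G-X$ with the prescribed means, and extend it arbitrarily. This gives $y\in\mathrm{CUT}(G)$ with $\|x^\phi-y\|_\infty\le2/a\le\varepsilon\eta$. Hence $x^\phi-o\in(1+\varepsilon)(\mathrm{CUT}(G)-o)$, as required. □

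## 4 Undecidability

**Theorem 3** *Let $\mathcal G$ contain all apex graphs, and suppose that, for some $t$, no member of $\mathcal G$ has a $K_t$ minor. Then no algorithm decides, given $n$ and a rational point $x$, whether $x\in Q_n(\mathcal G)$. Nor does any algorithm decide whether a given rational affine function has minimum zero on $Q_n(\mathcal G)$.*

We encode an undecidable question in a parity system. For one answer, the system has a planar proof of inconsistency. For the other, it has no such proof on any $K_t$-minor-free graph. We then turn the system into a point $x$.

### 4.1 A parity system

Let $\Theta$ be a homogeneous system with three distinct variables in each equation. Call a variable $w$ *trivial* if it equals $1$ in every group solution.

**Lemma 1** *It is undecidable, given $\Theta$ and $w$, whether $w$ is trivial.*

**Proof.** In Slofstra's problem, treat $J$ as a variable $w$. Express each commutation of $y$ and $y'$ by $y+y'+z=0$, with $z$ new. Each remaining relation has the form $y_1\cdots y_m=1$ with commuting letters. Repeating the word three times, we may assume $m\ge3$. Express it by $z_{i-1}+y_i+z_i=0$ for $i\in\mathbb Z_m$, with new $z_i$. These equations imply the relation, and conversely they are solved by $z_i=y_1\cdots y_i$. □

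Fix $\Theta$, $w$ and $N\ge2$, and discard any unused variables of $\Theta$ other than $w$. The nodes of the $N\times N$ grid are called *sites*. Each pair of adjacent sites shares four variables, called *wires*. Put $\beta_b=1$ at one site $b$, and $\beta_b=0$ elsewhere.

For each site $b$ and each wire $e$ at $b$, take a new variable $c_{b,e}$ and a new copy $\Theta_{b,e}$ of $\Theta$, with distinguished variable $w_{b,e}$. The *coarse equations* at $b$ are those of the copies, together with
$$e+c_{b,e}+w_{b,e}=0\quad(e\text{ at }b),\qquad\sum_{e\text{ at }b}c_{b,e}=\beta_b.$$

Replace every variable other than a wire by a sum of four new variables, its *strands*. Each coarse equation becomes $y_1+\dots+y_m=\beta$, with $m\ge9$ distinct variables, called its *legs*. At most one leg is a wire.

Finally, replace this equation by one *wheel* for every ordering of its legs. The wheel for the order $y_1,\dots,y_m$ has its own *internal* variables $a_i,a_i',r_i,d_i$, and the equations
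$$y_i+a_i+a_i'=\beta\,[i=1],\qquad a_i'+a_{i+1}+r_i=0,\qquad r_i+d_i+d_{i+1}=0\qquad(i\in\mathbb Z_m).$$
Call the resulting system $\Sigma$. Each of its equations belongs to one site, and each variable other than a wire is *private* to one site.

In any group solution of a wheel,
$$y_1\cdots y_m=J^\beta a_1r_1\cdots r_ma_1=J^\beta. \tag{2}$$
Conversely, suppose the legs take values with sum $\beta$ in an elementary abelian 2-group, written additively. Then the wheel is solved by
$$r_i=d_i=0,\qquad a_i'=a_{i+1}=\beta+y_1+\dots+y_i. \tag{3}$$

### 4.2 Three lemmas on the system

A *picture* is a plane cubic multigraph with nodes labelled by equations of $\Sigma$ and edges by variables. The three edges at a node must carry the three variables of its equation.

**Lemma 2** *If $w$ is trivial, there is a picture whose right-hand sides sum to $1$.*

**Proof.** Take any group solution of $\Sigma$. Since (2) holds for every ordering, the legs of each coarse equation commute. Multiplying strands therefore gives a group solution of the coarse system. In it, $w_{b,e}=1$ and $c_{b,e}=e$. So the wires at $b$ commute and have product $J^{\beta_b}$.

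Let $H_{ij}$ and $V_{ij}$ be the products of the wires from $(i,j)$ to $(i,j+1)$ and to $(i+1,j)$, with empty products equal to $1$. Then $V_{ij}=J^{\beta_{(i,j)}}H_{i,j-1}V_{i-1,j}H_{ij}$. Multiplying along row $i$ gives
$$V_{i1}\cdots V_{iN}=J^{\sum_j\beta_{(i,j)}}\,V_{i-1,1}\cdots V_{i-1,N}.$$
Running through the rows yields $J=1$.

Consequently, using only that $J$ is central and all generators have square $1$, we can write $J$ as a product of conjugates of relators $yy'y''J^\beta$. The exponents $\beta$ have odd sum. With $J$ omitted, the word reduces to the empty word by cancelling adjacent equal letters.

Write this word along a line, and draw the cancellations as non-crossing arcs above it. Below the line, join each conjugating word to its inverse by nested arcs, and join each triple $yy'y''$ to a new node. Discarding closed curves leaves the required picture. □

We must also consider parts of the grid. Let $U$ be an $M\times M$ block of consecutive sites, with $M\ge2$. The *$U$-variables* are the private variables of its sites and the *$U$-wires*, which are the wires with both ends in $U$.

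*Truncate* the left-hand sides of the equations at these sites by deleting all other wires. A sum of truncated left-hand sides is a *relation*. A nonzero relation with at most three variables is a *clause*. Let $\omega_b$ be the sum of the $U$-wires at $b$.

**Lemma 3**

(a) *A sum of truncated left-hand sides at $b$ with no private variable is $0$ or $\omega_b$. If $U$ is the whole grid, the corresponding right-hand sides sum to $0$ or $\beta_b$, respectively.*

(b) *Every clause is a sum of truncated left-hand sides from one wheel, and contains at least two of that wheel's internal variables. If $U$ is the whole grid, every clause has three variables.*

**Proof.** (a) Every $\mathbb F_2$-assignment of the wires at $b$ with sum $\beta_b$ extends to a solution of the equations at $b$. Indeed, set the copies of $\Theta$ to zero and $c_{b,e}=e$, put each value on the first strand with the other strands zero, and use (3). An equation valid on this affine hyperplane is either $0=0$ or its defining equation. Now truncate.

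(b) View the equations of a wheel as nodes and its internal variables as edges. This gives a prism over an $m$-cycle, with the edges of one rim subdivided by the nodes carrying legs. The internal variables in a sum of equations form an edge cut.

Every nontrivial cut has at least two edges. So a sum that yields a clause uses at most one wheel partially. A nontrivial cut of size at most three in the prism isolates a single node. Hence, in a partially used wheel, one side of the cut consists of either

- one subdividing node, contributing two internal variables and at most one leg; or
- one prism node and at most two adjacent subdividing nodes, contributing three internal variables and at most two legs.

The clause is the contribution of that side, if there is one, plus a sum $T$ over complete wheels. The sum $T$ has no internal variables. If it contains a strand, it contains all four strands of that variable. Otherwise, by (a), it is a sum of vectors $\omega_b$, so its wires come in groups of four.

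Thus $T\neq0$ would leave at least four variables in the clause. So $T=0$, and both assertions follow. □

**Lemma 4** *Suppose $w$ is not trivial. There is a free product $\Lambda$ of groups $\Lambda_e$, one for each $U$-wire, and a map $\rho$ from the $U$-variables to elements of square $1$ in $\Lambda$, such that:*

- *$1\ne\rho(e)\in\Lambda_e$ for every $U$-wire $e$;*
- *the images of the variables of any clause lie in one factor, commute, and have product $1$.*

**Proof.** Fix a group solution of $\Theta$ with $w\ne1$, and let $\Lambda_e$ be a copy of its group. Use this copy for $\Theta_{b,e}$ at both ends $b$ of $e$, and send $e$ to the image of $w$. Send all remaining coarse variables, including deleted wires, to $1$. This solves the coarse equations with right-hand sides zero.

Give each value to the first strand, and give the other strands the value $1$. The legs of any wheel now lie in an elementary abelian 2-subgroup of one factor. Complete the wheel within that subgroup by (3), with $\beta=0$, and apply Lemma 3(b). □

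### 4.3 Certificates

**Definition 2** *A $U$-certificate on a graph $G$ labels each node $u$ by a $U$-wire or a clause, with variable set $V_u$. It gives each edge $uv$ a value $g_{uv}$, which is an $\mathbb F_2$-sum of variables in $V_u\cap V_v$. The sum $\partial_u=\sum_vg_{uv}$ must be zero at a wire node, and either zero or the label at a clause node.*

The *home* of a clause node is the site of its wheel. The home of a wire node is an end of its wire, fixed once for each wire. For a node set $Z$, let $s_b(Z)$ be the sum of $\partial_u$ over the nodes of $Z$ with home $b$.

Let $X$ contain all neighbours of $Z$ outside $Z$. Then $\sum_{u\in Z}\partial_u$ uses only variables of nodes in $X$. If $b$ is not a home of a node in $X$, it follows that $s_b(Z)$ has no private variable. By Lemma 3,
$$s_b(Z)=p_b(Z)\,\omega_b\quad\text{for some }p_b(Z)\in\mathbb F_2.$$
If $b,b'$ are two adjacent such sites, the coefficient of a wire between them shows that $p_b(Z)=p_{b'}(Z)$.

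In particular, $p_b(V(G))$ is independent of $b$. The certificate is *odd* if this value is $1$.

Let $\mathrm{box}(X)$ consist of the sites of $U$ whose row and column each contain a home of a node in $X$. If $X$ has fewer than $M$ homes, the complement of its box is a nonempty connected union of rows and columns. So $p_b(Z)$ is constant there. We call $Z$ *even* or *odd* accordingly. For a branch, we take $X$ to be its adhesion set.

**Lemma 5** *Let $G$ carry an odd $U$-certificate and have a tree decomposition in which each adhesion set has fewer than $M$ homes. Then there is a bag whose branches are all even, and this bag has at least $M$ homes.*

**Proof.** A tree edge partitions $V(G)$ into its adhesion set $X$ and two branches $Z,Z'$. Outside $\mathrm{box}(X)$ we have $p_b(Z)+p_b(Z')=1$. Direct the edge towards the odd side, and take a sink bag $B$. If $B$ had fewer than $M$ homes, any site $b\notin\mathrm{box}(B)$ would satisfy $s_b(V(G))=0$, a contradiction. □

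### 4.4 Excluding a minor

We first exclude an apex grid. The idea is that, when $w$ is not trivial, a planar part of a certificate bounded by wires can be rebuilt from wires alone.

**Proposition 2** *There is a computable function $M_0$ with the following property. If $w$ is not trivial and $U$ has side $M\ge M_0(h)$, then no $A_h$-minor-free graph carries an odd $U$-certificate.*

**Proof.** Choose a counterexample with $|V(G)|+|E(G)|$ minimum and, subject to this, with the fewest clause nodes. Then $G$ is connected and all edge values are nonzero.

*Step 1: small separations.* A *pocket* is a set $D$ of at least two nodes such that all components of $G[D]$ have the same neighbourhood, of size at most three. We claim that $G$ does not have two disjoint, non-adjacent pockets.

For each neighbour $u$ of a pocket $D$, put $g_u=\sum_{v\in D}g_{uv}$. By adding the clause of $u$ if necessary, turn $g_u$ into a sum $g_u'$ with at most one variable. Since $\sum_ug_u=\sum_{v\in D}\partial_v$, the sum $\sum_ug'_u$ is a relation. It is therefore zero or a clause.

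Replace $D$ by one node, joined to each $u$ by an edge of value $g_u'$. If the sum is a clause, use it as the label. No variable has cancelled in this case, because clauses have at least two variables. If the sum is zero, at most one distinct variable occurs, and we use any label containing it.

This gives a certificate on a proper minor of $G$, which cannot be odd. So the replacement changes $s_b(V(G))$ by $\omega_b$. Two disjoint, non-adjacent pockets can be replaced independently, and their changes cancel. This contradicts minimality and proves the claim.

*Step 2: a planar part.* Consider the spanning subgraph whose edges join either two wire nodes or two clause nodes with the same home. Call its components *regions*. Adjacent wire nodes have the same label, so each region has a single home. No two wire regions are adjacent. Every edge leaving a clause region has a single wire as its value, since a clause contains at most one wire.

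Contract every region. The resulting graph has treewidth at least $M-1$, since otherwise $G$ would have a tree decomposition in which all bags have fewer than $M$ homes, contrary to Lemma 5. For large $M$, it therefore contains a large wall.

Joining the wall edges by minimal trees inside the regions gives a wall in $G$. Each region that meets this wall does so in a connected subgraph with at most one node of degree three. Choose $M_0(h)$ so that this wall has a flat $r$-subwall $W$ with $r\ge10$, and take $X\subseteq B$ as in Subsection 2.2.

No pocket $D$ lies in $B\setminus X$. Indeed, the outer cycle of $W$ has four disjoint edges meeting $X$, and one avoids the neighbourhood of $D$. After that neighbourhood is deleted, the component containing this edge is a second pocket, contrary to Step 1.

Now group the components strictly inside a cell by their neighbourhoods. Each group is a single node. The cell thus contains only edges between its boundary nodes and at most one node for each subset of these. It can be redrawn without crossings. Hence $G[B]$ has a plane drawing in a disc with $X$ on the boundary.

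*Step 3: an innermost region.* A central brick of $W$ meets at least two regions, so it meets a clause region. By the choice of the wall, this region avoids the outer cycle of $W$. It therefore lies in $B\setminus X$.

For a clause region $R\subseteq B\setminus X$, let $Y(R)$ be the union of $R$ and the components of $G-R$ that miss $X$. This set is connected and avoids $X$, so it lies in $B\setminus X$. Choose $R$ with $Y=Y(R)$ minimal.

Every node outside $Y$ has a path to $X$ avoiding $Y$, and $R$ is adjacent to such a node. Any other clause region $R'$ meeting $Y$ would therefore satisfy $Y(R')\subseteq Y\setminus R$. So $R$ is the only clause region in $Y$.

Identify all nodes outside $Y$ to one node $\infty$, deleting loops and keeping parallel edges. The resulting connected multigraph $G^*$ is planar: join a node outside the disc to $X$, and contract $B\setminus Y$ into it. All edges at $\infty$ leave $R$, so their values are wires.

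*Step 4: removing the region.* Take $\rho$ from Lemma 4, and let $\rho(g_{uv})$ be the product of the images of the variables in $g_{uv}$. At each $u\in Y$, these elements lie in one factor $\Lambda_{e(u)}$, commute, and have product $1$.

We can label the faces of $G^*$ by elements of $\Lambda$ so that crossing $uv$ multiplies the label on the right by $\rho(g_{uv})$. This is consistent because the product around each node other than $\infty$ is $1$, and a sphere with one point removed is simply connected. Give one face at $\infty$ the label $1$. Then all faces at $\infty$ have labels in the subgroup $\Lambda_0$ generated by the $\rho(e)$.

Each element of $\Lambda$ has a unique reduced expression, with consecutive nonidentity syllables in different factors. Let $\kappa$ map an element to its longest initial segment whose syllables all have the form $\rho(e)$. Then $\kappa$ fixes $\Lambda_0$.

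On any coset $\gamma\Lambda_e$, the map $\kappa$ takes at most two values, which differ by a right factor $\rho(e)$. To see this, choose $\gamma$ not ending in a syllable from $\Lambda_e$. If $\gamma\notin\Lambda_0$, then $\kappa$ is constant on the coset. Otherwise its values are $\gamma$ and $\gamma\rho(e)$.

Apply $\kappa$ to all face labels, and relabel each $u\in Y$ by the wire $e(u)$. Give an edge at $u$ the value $0$ if its two new face labels agree, and the value $e(u)$ otherwise. We check that this is a certificate.

- The old face labels around $u$ lie in one coset of $\Lambda_{e(u)}$. The new labels therefore change an even number of times around $u$, so $\partial_u=0$.
- If the labels change across an edge $uv$ inside $Y$, then $\rho(e(u))=\rho(e(v))$, so $e(u)=e(v)$.
- Edges at $\infty$ keep their values, because $\kappa$ fixes $\Lambda_0$.

For a site $b$ other than the home of $R$, the sum $s_b(V(G))$ is unchanged. The new certificate is thus odd and has fewer clause nodes, a contradiction. □

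**Proposition 3** *Fix $t$. From $\Theta$ one can compute $N$ such that, if $w$ is not trivial, no $K_t$-minor-free graph carries an odd certificate for the whole grid.*

**Proof.** Take $\lambda,\mu$ from Grohe's theorem, and put $k=\lambda+\mu+1$. Let $q$ bound the number of equations at a site; it can be chosen independently of $N$. Set
$$h=k+k^2q,\qquad M=\max\{M_0(h),k+1\},\qquad N=(\mu+1)M.$$
Suppose a $K_t$-minor-free graph carries an odd certificate. By Lemma 5, Grohe's decomposition has a bag whose branches are all even.

Let $Z$ be such a branch, with adhesion set $X$, and put $g_u=\sum_{v\in Z}g_{uv}$ for $u\in X$. Since $Z$ is even,
$$\sum_{u\in X}g_u=\sum_{b\in\mathrm{box}(X)}s_b(Z).$$
Write each $s_b(Z)$ on the right as a sum of at most $q$ left-hand sides at $b$. Replace $Z$ by at most $k^2q$ new nodes with these labels, and make these nodes and $X$ into a clique. New edges start with value zero.

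Each variable occurs an even number of times in total among the new labels and the $g_u$. Pair its occurrences, and add it to the edge joining each pair. Then $\partial$ is unchanged on $X$ and equals the label at each new node. Doing this for every branch gives an odd certificate on the torso with cliques attached.

Some $M\times M$ block $U$ contains no home of the at most $\mu$ exceptional nodes of the torso. Delete all nodes whose labels contain no $U$-variable, and truncate the remaining labels and values. We obtain an odd $U$-certificate.

Its graph is a subgraph of a graph $G_1$ of the following form. Start from $G_0$, the torso without its exceptional nodes, and attach cliques of at most $k^2q$ new nodes to cliques of size at most $k$. By Proposition 2, it remains to show that $G_1$ has no $A_h$ minor.

Suppose it has one, and let $L$ be the adjacency graph of the branch sets. Since the attachment sets are cliques, the branch sets meeting $G_0$ induce a minor $L_0$ of $G_0$. The others form mutually non-adjacent groups of size at most $k^2q$, each attached to a clique of size at most $k$ in $L_0$.

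If the dominating node lies in $L_0$, then $L_0$ has treewidth at most $\lambda$. Otherwise $L_0$ has at most $k$ nodes. In both cases $L$ has treewidth less than $k+k^2q=h$, which is impossible. □

### 4.5 From parity systems to cuts

**Proof of Theorem 3.** Given $\Theta$ and $w$, construct $\Sigma$ with $N$ as in Proposition 3. Let the nodes of $K_n$ be a root $0$, the variables of $\Sigma$, and its equations.

Give each node $i$ a variable set $V_i$ and a bit $f_i$. For the root, these are $\emptyset$ and $0$. For a variable $y$, they are $\{y\}$ and $y$. For an equation $y+y'+y''=\beta$, they are $\{y,y',y''\}$ and
$$f_i=(y+y'+y''-\beta)/2,$$
evaluated over the integers on solutions of that equation.

Define $x^*_{ij}=\Pr(f_i\ne f_j)$, where $V_i\cup V_j$ is assigned uniformly at random subject to whichever of $i,j$ are equations. This is a computable rational point.

Consider a random cut of $K_n$, described by bits $z_i$ with $z_0=0$, and let $x$ be its mean. Then $\mathbb Ez_i=x_{0i}$ and $\mathbb Ez_iz_j=(x_{0i}+x_{0j}-x_{ij})/2$. So, for an equation $i$ as above,
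$$\ell_i(x)=\mathbb E\,(z_y+z_{y'}+z_{y''}-\beta-2z_i)^2$$
is an affine function of the coordinates on the five nodes $0,y,y',y'',i$. It is nonnegative on $Q_n(\mathcal G)$, because $K_5\in\mathcal G$. Also $\ell_i(x^*)=0$, because on these nodes $x^*$ is the mean of the cut given by a uniform solution of $i$.

Put $\ell=\sum_i\ell_i$. By Lemma 1, the following two claims prove both assertions.

*If $w$ is trivial, then $\ell>0$ on the compact set $Q_n(\mathcal G)$.* Take the picture from Lemma 2. Subdivide each edge by a node labelled with its variable, and join the three subdividing nodes around each equation node. The graph remains planar. Merge parallel edges and add a dominating node labelled $0$. This gives a labelled apex graph $(G,\phi)$.

Suppose $x\in Q_n(\mathcal G)$ and $\ell(x)=0$. Then $x^\phi$ is the mean of a random cut of $G$, and every $\ell_i(x)$ vanishes. With probability one, the bits on the subdividing nodes satisfy all equations of the picture. Each such node occurs in two of them, so adding them modulo $2$ gives $0=1$.

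*If $w$ is not trivial, then $x^*\in Q_n(\mathcal G)$.* Let $G$ be $K_t$-minor-free, with any labelling $\phi$. A *state* gives each node $u$ an assignment of $V_{\phi(u)}$, satisfying $\phi(u)$ if that is an equation, such that adjacent nodes agree on common variables. The states are the solutions of a linear system over $\mathbb F_2$.

Suppose there is no state. Then some sum of these constraints reads $0=1$. Let $g_{uv}$ record the agreement constraints used on $uv$. Delete the nodes labelled $0$, and replace each private-variable label by an equation containing that variable. This is a certificate for the whole grid. By Lemma 3(a), the right-hand sides used sum to $\sum_bp_b(V(G))\beta_b$. So the certificate is odd, contrary to Proposition 3.

We may therefore choose a state uniformly at random. Consider an edge with labels $i\ne j$. Any relation supported on $V_i\cup V_j$ can be reduced to at most two variables by adding left-hand sides of equations among $i,j$. By Lemma 3(b), it is then zero.

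By linear duality, every homogeneous solution of the equations among $i,j$ on $V_i\cup V_j$ extends to a homogeneous solution of $\Sigma$. Adding such a global solution at all nodes permutes the states. Hence the assignment seen on our edge is uniform.

The cut defined by the bits $f_{\phi(u)}$ thus contains this edge with probability $x^*_{ij}$. It never contains an edge with equal labels. Its mean is $(x^*)^\phi$, which therefore lies in $\mathrm{CUT}(G)$. □

Minors of apex graphs are apex, and $K_6$ is not apex. Together with Example 1, this settles the question for complete excluded minors.

**Corollary 1** *Fix $t\ge3$. Membership in the weakest relaxation for $K_t$-minor-free graphs can be tested in polynomial time if $t\le5$, and is undecidable if $t\ge6$. It is also undecidable for $H$-minor-free graphs whenever $H$ is not apex.*

## 5 Further Work

Theorem 3 lets the dimension vary. We do not know whether membership is undecidable for some fixed $n$, or even whether $Q_n(\mathcal G)$ is always a polytope. Decidability also remains open for general classes of bounded treewidth or bounded genus.

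Theorem 1 raises a separate problem. The $K_t$-minor-free graphs are exactly the friendly graphs of an admissible family when $t\in\{3,5\}$, but not when $t\in\{4,6\}$. It would be interesting to know whether this parity pattern continues.
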